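# AVERAGE COST MARKOV CONTROL PROCESSES WITH WEIGHTED NORMS: THE EXACT RATE OF VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best geometric rate, uniform over the terminal costs in a weighted-norm ball, of value iteration for average cost Markov control processes on Borel spaces. We assume compact action sets, a transition law that is continuous in the action in weighted total variation, a uniform moment bound, and solvability of the optimality equation. No recurrence or minorization is required. The rate is the larger of two numbers: a nonlinear spectral radius of the optimal actions and an essential spectral radius of the nearly optimal actions. When the optimal action is essentially unique, every sequence of iterates that converges in norm to the given solution either does so at least at the second rate, or has an exact rate equal to the modulus of an eigenvalue of the optimal chain.

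*Mathematics Subject Classification*: 90C40, 93E20, 60J05.

*Key words and phrases*: Markov control processes, average cost, weighted norms, value iteration, rate of convergence, essential spectral radius.

**1. Introduction.** Our subject is the speed of the *value iteration* (VI) algorithm for discrete-time Markov control processes with a Borel state space, possibly unbounded costs and the *average cost* (AC) criterion. Gordienko and Hernández-Lerma [6, Theorem 2.6] proved that the algorithm converges, without a rate, under drift, minorization, recurrence and continuity hypotheses. Our main result (Theorem 2.5) identifies the best geometric rate that is uniform over a ball of terminal costs:
$$\theta^*=\max\{\theta_0,\theta_\infty\}.$$
Here $\theta_0$ depends only on the optimal actions, while $\theta_\infty$ measures how long nearly optimal actions can keep weighted mass in vanishing sets. The theorem needs compact action sets, norm continuity of the transition law in the action, a moment bound and a solution of the optimality equation. In that setting it gives a necessary and sufficient condition for a uniform geometric estimate. If the optimal action is essentially unique, we also describe the rate of each convergent VI sequence (Theorem 2.7). The hypotheses of [6] imply $\theta^*<1$, and three of them are not needed for this (Proposition 2.9).

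The closest earlier results are upper bounds. For finitely many states and a unique optimal policy, Morton and Wecker [11] bounded the rate by the subdominant eigenvalue of the optimal chain; Bray [4] found a gap in their argument and gave a new proof. For finite models see also [13, 16]. Akian, Gaubert and Nussbaum [1, Theorem 6.8] bounded the rate of a nonexpansive map that is semidifferentiable in norm by the spectral radius of its semidifferential, which is our $\theta_0$. On infinite state spaces the dynamic programming operator need not be semidifferentiable in norm, and the bound $\theta_0$ can fail even with two actions and a unique optimal policy (Example 6.2). The term $\theta_\infty$ is exactly the missing correction. On general state spaces, geometric upper bounds under Lyapunov-type ergodicity conditions appear in [7] and, for diffusions, in [2]; convergence for near-monotone costs is proved in [3]. These results do not identify the rate.

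We use several known ideas. The passage from local to global estimates by nonexpansiveness follows [1]. The number $\theta_\infty$ is a controlled version of the formulas of Wu [15] and Hennion [9] for the essential spectral radius of a single kernel. Theorem 2.7 is modelled on Perron's theorem for difference equations (see [12]), although our perturbations need not tend to zero in operator norm.

The results are stated in Section 2 and proved in Sections 3–5. Section 6 contains examples, including the queue studied in [6].

**2. Assumptions and main results.** Let $(X,A,Q,c)$ be a Markov control model as in [6]. Thus $X$ and $A$ are Borel spaces, the sets $A(x)\subset A$ of feasible actions are nonempty, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel. The set of stationary policies is $\Delta_0$. For $f\in\Delta_0$, $Q_f$ is the transition kernel and $J(f,x)$ is the long-run (lim sup) expected average cost.

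Fix a state $z$ and a Borel function $v\ge1$. (The weight in [6] can be rescaled so that $v\geq 1$.) Let $\Phi_v$ be the Banach space of Borel functions with $\|u\|:=\sup_X|u|/v<\infty$. For a signed measure put $\|\mu\|_v:=\int v\,d|\mu|$. The seminorm $[u]:=\inf_{s\in\mathbb R}\|u-s\|$ is the norm of $E:=\Phi_v/\mathbb R$, and
$$[u]\le\|u-u(z)\|\le C_z[u],\qquad C_z:=1+v(z).\tag{2.1}$$
We write $Qu(x,a):=\int u(y)\,Q(dy\mid x,a)$.

ASSUMPTION 2.1. For every $x\in X$:

(a) $A(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous (l.s.c.), and $0\le c(x,\cdot)\le v(x)$;

(b) $Qv(x,\cdot)$ is finite and continuous, and $Q(B\mid x,\cdot)$ is continuous for each Borel set $B$.

This is Assumption 2.1 of [6]. It makes $Qu(x,\cdot)$ continuous for every $u\in\Phi_v$ [10, Lemma 8.3.7]. We also use the selection theorem [5, Corollary 1]: if a Borel function on a Borel set with nonempty compact sections is l.s.c. on each section, then its minimum over the sections is Borel and is attained by a Borel selector. Put
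$$Tu(x):=\min_{A(x)}[c(x,a)+Qu(x,a)],\qquad Mu(x):=\max_{A(x)}Qu(x,a).$$

ASSUMPTION 2.2. (a) For each $x$, the map $a\mapsto Q(\cdot\mid x,a)$ is continuous in $\|\cdot\|_v$.

(b) There is $K\ge1$ such that $M^nv\le Kv$ for all $n$.

(c) The optimality equation $\varrho^*+\phi^*=T\phi^*$ has a solution with $\varrho^*\in\mathbb R$, $\phi^*\in\Phi_v$ and $\phi^*(z)=0$. We fix one such solution.

Part (a) follows from [6, Assumption 2.4(b)(ii)] and is automatic for finite action sets. Part (b) follows from a drift inequality $Mv\le\alpha v+\text{const}$ with $\alpha<1$. Part (c) is necessary for VI to converge in norm.

Given a terminal cost $v_0\in\Phi_v$, the VI algorithm computes
$$v_n:=T^nv_0,\qquad j_n:=v_n(z)-v_{n-1}(z),\qquad \phi_n:=v_n-v_n(z).$$
In [6], $v_0=0$.

DEFINITION 2.3. A number $\theta>0$ is an *admissible rate* if there are $r>0$ and $C<\infty$ such that
$$\|\phi_n-\phi^*\|\le C\theta^n\|\phi_0-\phi^*\|\quad\text{for all }n,\text{ whenever }\|\phi_0-\phi^*\|\le r.\tag{2.2}$$
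The *exact rate* $\theta^*$ is the infimum of the admissible rates.

Let $D:=c+Q\phi^*-\phi^*-\varrho^*\ge0$ be the discrepancy function. For $\varepsilon\ge0$ the sets
$$A_\varepsilon(x):=\{a\in A(x):D(x,a)\le\varepsilon v(x)\}$$
are nonempty and compact, and $A_0(x)$ consists of the optimal actions. Put
$$L_0u(x):=\min_{A_0(x)}Qu(x,a),\qquad M_\varepsilon u(x):=\max_{A_\varepsilon(x)}Qu(x,a).$$

DEFINITION 2.4. For $n\geq 0$ let
$$\sigma_n:=\sup_{[u]\le1}[L_0^nu],\qquad \tau_n:=\sup_{B_k\downarrow\emptyset}\ \inf_{k\ge1,\ \varepsilon>0}\|M_\varepsilon^n(v1_{B_k})\|,$$
where the second supremum is over sequences of Borel sets decreasing to $\emptyset$. The *tangent rate* and the *escape rate* are
$$\theta_0:=\lim_n\sigma_n^{1/n},\qquad\theta_\infty:=\lim_n\tau_n^{1/n}.$$

Both sequences are submultiplicative and bounded by $K$ (Lemma 3.2), so the limits exist and are at most $1$. If $X$ is finite, then $\theta_\infty=0$. Since $\theta_\infty\le\tau_1$, we have $\theta_\infty\le\alpha$ whenever, for some $\varepsilon>0$ and some finite measure $\mu$,
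$$M_\varepsilon(v1_B)\le(\alpha+\mu(B))\,v\quad\text{for all Borel sets }B.\tag{2.3}$$

THEOREM 2.5. *If Assumptions 2.1 and 2.2 hold, then:*

(a) $\theta^*=\max\{\theta_0,\theta_\infty\}$;

(b) *for every $\theta>\theta^*$ and every $r>0$ there is $C<\infty$ such that*
$$\|\phi_n-\phi^*\|+|j_{n+1}-\varrho^*|\le C\theta^n\|\phi_0-\phi^*\|\quad\text{for all }n,\text{ whenever }\|\phi_0-\phi^*\|\le r.$$

*In particular, (2.2) holds with some $\theta<1$ if and only if $\theta_0<1$ and $\theta_\infty<1$. In that case VI converges geometrically from every terminal cost in $\Phi_v$.*

Remark. Assumption 2.2(a) cannot be omitted (Example 6.4). Also, $\theta^*$ is a worst-case rate, and a particular terminal cost may do better. The next theorem treats individual terminal costs.

Fix $f^*\in\Delta_0$ with $f^*(x)\in A_0(x)$ for all $x$, and regard $Q_*:=Q_{f^*}$ as an operator on $E$. Its spectrum is that of its complexification. The following condition allows ties on a null set, such as the switching boundary of a threshold policy.

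ASSUMPTION 2.6. There is a Borel set $N$ such that $A_0(x)=\{f^*(x)\}$ for $x\notin N$, and $Q(N\mid x,a)=0$ for all $x\in X$ and $a\in A_0(x)$.

THEOREM 2.7. *Let Assumptions 2.1, 2.2 and 2.6 hold.*

(a) *The spectral radius of $Q_*$ on $E$ is $\theta_0$. The spectrum in $\{|\lambda|>\theta_\infty\}$ consists of isolated eigenvalues of finite multiplicity.*

(b) *Suppose that $\|\phi_n-\phi^*\|\to0$, as happens for every $v_0$ when $\theta^*<1$. Then either $\limsup_n\|\phi_n-\phi^*\|^{1/n}\le\theta_\infty$, or*
$$\lim_{n\to\infty}\|\phi_n-\phi^*\|^{1/n}=|\lambda|$$
*for an eigenvalue $\lambda$ of $Q_*$ with $|\lambda|>\theta_\infty$.*

(c) *If $\theta_\infty<\theta_0<1$, there is $\delta>0$ such that this limit equals $\theta_0$ for all $v_0$ in an open dense subset of $\{v_0:[v_0-\phi^*]<\delta\}$.*

To connect these theorems with [6], we recall Assumption 2.3 of that paper.

ASSUMPTION 2.8. There are a probability measure $\nu$ with $\nu(v)<\infty$, numbers $\alpha\in[0,1)$ and $\gamma>0$, and Borel functions $0\le h_f\le1$ such that, for every $f\in\Delta_0$,
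$$Q_f(\cdot\mid x)\ge h_f(x)\nu(\cdot),\qquad Q_fv\le h_f\,\nu(v)+\alpha v,\qquad\nu(h_f)\ge\gamma.$$

PROPOSITION 2.9. *Let Assumptions 2.1 and 2.8 hold. Put $\beta:=\nu(v)/(1-\alpha)$, and let $m\ge1$ satisfy $14\beta\alpha^m\le1$. Then Assumptions 2.2(b), (c) hold with $K=1+\beta$, the solution $(\varrho^*,\phi^*)$ is unique, and $\theta_\infty\le\alpha$. Moreover, for every $v_0\in\Phi_v$,*
$$\|\phi_n-\phi^*\|\le C_zK(1+2\beta\gamma^{-m})\,(1-\gamma^m/2)^{\lfloor n/m\rfloor}\|\phi_0-\phi^*\|,$$
*and $|j_{n+1}-\varrho^*|\le Kv(z)\|\phi_n-\phi^*\|$.*

Thus VI converges geometrically without Assumptions 2.2, 2.4 and condition (2.19) of [6]. Under the full hypotheses of [6], Theorem 2.5 applies and $\theta^*<1$. Proposition 2.9 is auxiliary: related estimates are in [7], solvability of the optimality equation under such conditions is treated in [14], and our proof uses the reweighting of Hairer and Mattingly [8].

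Let $f_n\in\Delta_0$ attain the minimum in $v_n=Tv_{n-1}$. The following result sharpens Corollaries 2.11 and 2.12 of [6].

COROLLARY 2.10. *Let Assumptions 2.1 and 2.2 hold, let $\theta^*<\theta<1$, and fix $v_0\in\Phi_v$.*

(a) *There are numbers $\eta_n\to0$ such that $\|J(f_n,\cdot)-\varrho^*\|\le\eta_n\|\phi_{n-1}-\phi^*\|$.*

(b) *There is $C<\infty$ such that $f_n(x)\in A_0(x)$ as soon as $C\theta^nv(x)<\inf\{D(x,a):a\in A(x)\setminus A_0(x)\}$.*

If the cost is comparable to the weight, as in the stabilizable models of [3], destabilizing actions may be allowed.

COROLLARY 2.11. *Let Assumptions 2.1 and 2.2(a), (c) hold. In place of 2.2(b), suppose that $Mv\le K_0v$ and $c\ge\kappa v$ for some constants $K_0\geq1$ and $\kappa>0$, and that $\phi^*$ is bounded below. Then Theorem 2.5(a) remains valid, and Theorem 2.5(b) holds with the condition $\|\phi_0-\phi^*\|\le r$ replaced by $0\le v_0\le rv$.*

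**3. Proof of Theorem 2.5.** Assumptions 2.1 and 2.2 are in force in this section and the next. As in [6], we study error functions, here with the opposite sign. Let
$$Lu(x):=\min_{A(x)}[D(x,a)+Qu(x,a)]=T(\phi^*+u)(x)-\phi^*(x)-\varrho^*.$$
The operator $L$ is monotone, commutes with the addition of constants, and satisfies $L0=0$ and $|Lu|\le M|u|$. The errors $e_n:=v_n-n\varrho^*-\phi^*$ satisfy
$$e_n=L^ne_0,\qquad\phi_n-\phi^*=e_n-e_n(z),\qquad j_{n+1}-\varrho^*=L(\phi_n-\phi^*)(z).\tag{3.1}$$
Hence $|j_{n+1}-\varrho^*|\le Kv(z)\|\phi_n-\phi^*\|$. By (2.1), it suffices to study estimates of the form
$$[L^nw]\le C\theta^n[w]\quad\text{for all }n,\text{ whenever }[w]\le r.\tag{3.2}$$

The idea is to compare $L$ with $L_0$ near $0$. Their difference is controlled by
$$\omega_\varepsilon(x):=\max_{a\in A_\varepsilon(x)}\ \min_{a'\in A_0(x)}\|Q(\cdot\mid x,a)-Q(\cdot\mid x,a')\|_v\le2Kv(x).$$
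The norm here is Borel in $(x,a,a')$, being a supremum over a countable generating algebra, and it is continuous in $(a,a')$. Two applications of the selection theorem show that $\omega_\varepsilon$ is Borel. The compact sets $A_\varepsilon(x)$ decrease to $A_0(x)$, so $\omega_\varepsilon\downarrow0$ pointwise as $\varepsilon\downarrow0$. This convergence need not hold in norm, which is why $\theta_\infty$ appears.

A *mixed kernel* is a kernel $P=bQ_f+(1-b)Q_g$ with $f,g\in\Delta_0$ and $b:X\to[0,1]$ Borel. It is an *$\varepsilon$-kernel* if $f(x),g(x)\in A_\varepsilon(x)$ for all $x$. Then $|Pu|\le M|u|$, respectively $|Pu|\le M_\varepsilon|u|$. Consequently, any product of mixed kernels has norm at most $K$ on $E$. The operators $M$ and $M_\varepsilon$ are monotone and sublinear.

LEMMA 3.1. *Let $u,w\in\Phi_v$.*

(a) *$Tu-Tw=P(u-w)$ for a mixed kernel $P$ formed from minimizers for $u$ and $w$. The same holds for $L$, and therefore*
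$$[L^nu-L^nw]\le K[u-w].\tag{3.3}$$

(b) *If $\varepsilon\ge2K[u]$, every minimizer in $Lu(x)$ belongs to $A_\varepsilon(x)$. If also $\varepsilon\ge2K[w]$, then $Lu-Lw=P(u-w)$ for an $\varepsilon$-kernel $P$.*

(c) *$L_0u(x)\le Qu(x,a)+[u]\omega_\varepsilon(x)$ for $a\in A_\varepsilon(x)$. If $\varepsilon\ge2K[u]$, then $0\le L_0u-Lu\le[u]\omega_\varepsilon$.*

Proof. (a) If $f$ and $g$ attain the minima for $u$ and $w$, then
$$Q_f(u-w)\le Tu-Tw\le Q_g(u-w).$$
Choose $b(x)$ so that the middle term is the corresponding convex combination of the outer ones.

(b) For a minimizer $a$ and any $a'\in A_0(x)$,
$$D(x,a)\le Qu(x,a')-Qu(x,a)\le2K[u]v(x).$$
The second assertion now follows from (a).

(c) A signed measure $\mu$ of total mass zero satisfies $|\mu(u)|\le[u]\|\mu\|_v$. This gives the first inequality. Apply it to a minimizer in $Lu(x)$ and use $D\ge0$ to get $L_0u-Lu\le[u]\omega_\varepsilon$. Finally, $Lu\le L_0u$ because $D=0$ on $A_0(x)$. ■

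LEMMA 3.2. (a) *Let $0\le g_k\le Gv$ be Borel functions with $g_k\to0$ pointwise, and let $\varepsilon_k\to0$. Then, for each $n$, $M^ng_k\to0$ pointwise and*
$$\limsup_k\|M_{\varepsilon_k}^ng_k\|\le G\tau_n.$$
*In particular,*
$$\limsup_{\varepsilon\downarrow0}\|M_\varepsilon^n\omega_\varepsilon\|\le2K\tau_n.\tag{3.4}$$

(b) *The sequences $\sigma_n$ and $\tau_n$ are submultiplicative and bounded by $K$.*

Proof. (a) Put $\bar g_k:=\sup_{j\ge k}g_j$. The continuous functions $Q\bar g_k(x,\cdot)$ decrease to $0$ on the compact set $A(x)$. By Dini's theorem $M\bar g_k\downarrow0$, and by iteration $M^n\bar g_k\downarrow0$.

For $\eta>0$ the sets $B_k:=\{\bar g_k>\eta v\}$ decrease to $\emptyset$, and $g_k\le\eta v+Gv1_{B_k}$. Hence
$$\|M_{\varepsilon_k}^ng_k\|\le\eta K+G\|M_{\varepsilon_k}^n(v1_{B_k})\|.$$
The quantity $\|M^n_\varepsilon(v1_B)\|$ is monotone in $\varepsilon$ and in $B$, so the upper limit is at most $\eta K+G\tau_n$. Let $\eta\downarrow0$.

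(b) The bounds follow from Assumption 2.2(b). Since $L_0$ is positively homogeneous and commutes with constants, $\sigma_{n+m}\le\sigma_n\sigma_m$. Given $B_k\downarrow\emptyset$, the functions $g_k:=M_{1/k}^m(v1_{B_k})$ tend to $0$ pointwise, and $\limsup\|g_k\|\le\tau_m$. Part (a) then gives $\tau_{n+m}\le\tau_n\tau_m$. ■

LEMMA 3.3. *If $[w]\le\delta$ and $\varepsilon=2K^2\delta$, then*
$$|L_0^nw-L^nw|\le[w]\sum_{i=0}^{n-1}\sigma_i\,M_\varepsilon^{n-1-i}\omega_\varepsilon.\tag{3.5}$$

Proof. Put $w_i:=L_0^iw$ and $d_i:=w_i-L^iw$. Both $[w_i]$ and $[L^iw]$ are at most $K\delta$. Write
$$d_{i+1}=(L_0w_i-Lw_i)+(Lw_i-L(L^iw)).$$
By Lemma 3.1(b), (c), $|d_{i+1}|\le\sigma_i[w]\omega_\varepsilon+M_\varepsilon|d_i|$. Now iterate, starting from $d_0=0$. ■

LEMMA 3.4. *If $\theta>\max\{\theta_0,\theta_\infty\}$, then for every $r>0$ there is $C$ such that (3.2) holds.*

Proof. For $\theta\ge1$ this is (3.3). Otherwise choose $t$ with $\max\{\theta_0,\theta_\infty\}<t<\theta<1$. By (3.4) and (3.5),
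$$\lim_{\delta\downarrow0}\ \sup_{0<[w]\le\delta}\frac{[L^nw]}{[w]}\le\sigma_n+2K\sum_{i=0}^{n-1}\sigma_i\tau_{n-1-i}=O(nt^n).$$
So there are $m\geq1$ and $\delta>0$ such that $[L^mw]\le\theta^m[w]$ whenever $[w]\le\delta$. Iterating and using (3.3), we obtain
$$[L^nw]\le K\theta^{n-m}[w]\quad\text{whenever }[w]\le\delta.\tag{3.6}$$

To pass to an arbitrary ball, consider the seminorm
$$p(u):=\inf_{s\in\mathbb R}\ \sup_{n\ge0}\big\|M^n|u-s|\big\|.$$
It satisfies $[u]\le p(u)\le K[u]$, and Lemma 3.1(a) gives $p(Lu-Lw)\le p(u-w)$. Choose $\ell$ with $K^2\theta^{\ell-m}\le1/2$. By (3.6), $p(L^\ell w)\le p(w)/2$ when $p(w)\le\delta$. If $p(w)>\delta$, put $w':=\delta w/p(w)$. Then
$$p(L^\ell w)\le p(w-w')+p(L^\ell w')\le p(w)-\delta/2.$$
Thus $[w]\le r$ implies $[L^{n_0}w]\le\delta$ for $n_0:=\ell\lceil2Kr/\delta\rceil$. Now (3.3) and (3.6) give (3.2) with $C=K^2\theta^{-n_0-m}$. ■

LEMMA 3.5. *If (3.2) holds for some $r>0$, $C$ and $\theta$, then $\sigma_n\le C_zC\theta^n$ and $\tau_n\le C_zC\theta^n$ for all $n$.*

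Proof. By (2.1) and (3.2),
$$|L^nw(x)-L^nw(z)|\le C_zC\theta^n[w]\,v(x)\quad\text{whenever }[w]\le r.\tag{3.7}$$
Let $[u]\le1$. By (3.5) and Lemma 3.2(a), $\delta^{-1}L^n(\delta u)\to L_0^nu$ pointwise as $\delta\downarrow0$. Taking $w=\delta u$ in (3.7), we get the bound on $\sigma_n$.

Next let $B_k\downarrow\emptyset$ and $w:=-rv1_{B_k}$. For $g,g'\in\Phi_v$ we have
$$-M(-g)\le Lg\le\varepsilon v-M_\varepsilon(-g),\qquad L(g+g')\le Lg+Mg'.$$
By induction on $n$,
$$-rM^n(v1_{B_k})\le L^nw\le\varepsilon\sum_{i<n}M^iv-rM_\varepsilon^n(v1_{B_k}).$$
Use the upper bound at $x$, the lower bound at $z$, and (3.7). Since $v\geq1$, the result is
$$\|M_\varepsilon^n(v1_{B_k})\|\le nK\varepsilon/r+C_zC\theta^n+M^n(v1_{B_k})(z).$$
Let $k\to\infty$, using Lemma 3.2(a), and then let $\varepsilon\downarrow0$. ■

Lemmas 3.4 and 3.5 together prove Theorem 2.5.

**4. Proof of Theorem 2.7.** In this section Assumption 2.6 also holds. We use two facts about the essential spectral radius $r_e$; see [9, Theorems II.1 and III.3(i)]. For a bounded operator $S$,
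$$r_e(S)=\lim_n\Big(\inf_{V\text{ compact}}\|S^n-V\|\Big)^{1/n}.\tag{4.1}$$
If $S$ is a bounded positive kernel acting on the bounded Borel functions on $X$, then
$$r_e(S)=\inf_{\ell\ge1,\ \mu}\Gamma_\mu(S^\ell)^{1/\ell},\qquad\Gamma_\mu(S):=\lim_{\eta\downarrow0}\ \sup_{x\in X,\ \mu(B)\le\eta}S(B\mid x),\tag{4.2}$$
where $\mu$ ranges over probability measures. Outside the closed disc of radius $r_e$, the spectrum consists of isolated eigenvalues of finite multiplicity.

Proof of Theorem 2.7(a). By induction, $L_0^nu=Q_*^nu$ outside $N$. Hence $L_0^{n+1}u=L_0Q_*^nu$ and $Q_*^{n+1}u=Q_*L_0^nu$ everywhere. So $\sigma_{n+1}\le K\|Q_*^n\|_E$ and $\|Q_*^{n+1}\|_E\le K\sigma_n$, and the spectral radius is $\theta_0$.

The action of $Q_*$ on $\Phi_v$ is conjugate to that of $S(dy\mid x):=v(y)Q_*(dy\mid x)/v(x)$ on bounded functions. Suppose that $\Gamma_\mu(S^\ell)>t$ for every $\mu$. We can then choose states $x_k$ and sets $B_k$ recursively so that
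$$S^\ell(B_k\mid x_k)>t,\qquad S^\ell(B_k\mid x_i)\le2^{-k}\quad(i<k),$$
by taking $\mu$ proportional to $\sum_{i<k}S^\ell(\cdot\mid x_i)$ at each step $k\geq2$. By the Borel–Cantelli lemma, $B_\infty:=\limsup B_k$ is null for every $S^\ell(\cdot\mid x_i)$. The sets $B'_k:=(\bigcup_{j\ge k}B_j)\setminus B_\infty$ decrease to $\emptyset$, and for all $\varepsilon$,
$$\|M_\varepsilon^\ell(v1_{B'_k})\|\ge S^\ell(B'_k\mid x_k)>t.$$
Thus $\tau_\ell\ge t$. This proves $\inf_\mu\Gamma_\mu(S^\ell)\le\tau_\ell$, so (4.2) gives $r_e(Q_*)\le\theta_\infty$ on $\Phi_v$.

Finally, identify $E$ with $\{u:u(z)=0\}$. On this space $Q_*^n$ acts as $u\mapsto Q_*^nu-Q_*^nu(z)$, so (4.1) gives the same bound on $E$. ■

For the other two parts put $\omega_\varepsilon^*:=\omega_\varepsilon+2Kv1_N$. Every $\varepsilon$-kernel $P$ satisfies
$$|(P-Q_*)u|\le[u]\,\omega_\varepsilon^*.\tag{4.3}$$
As $\varepsilon\downarrow0$, continuity and compactness give $M_\varepsilon(v1_N)\downarrow M_0(v1_N)=0$. Hence $M_\varepsilon\omega_\varepsilon^*\to0$ pointwise, and $M_\varepsilon\omega_\varepsilon^*\le4K^2v$. By Lemma 3.2(a), the numbers $\chi_j:=\limsup_{\varepsilon\downarrow0}\|M_\varepsilon^j\omega_\varepsilon^*\|$ satisfy
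$$\chi_0\le4K,\qquad\chi_j\le4K^2\tau_{j-1}\quad(j\ge1).\tag{4.4}$$

LEMMA 4.1. *Let $s>\theta_\infty$, and suppose that $Q_*$ has no spectrum on $\{|\lambda|=s\}$. Let $F\subset E$ be the real spectral subspace for $\{|\lambda|>s\}$. There are $m\ge1$, $\delta>0$ and an open set $\mathcal C\supset F\setminus\{0\}$ with the following property. Let $[u],[w]\le\delta$ and $d_n:=L^nu-L^nw$. If $d_{km}\in\mathcal C$ for some $k\ge0$, then $\liminf[d_n]^{1/n}>s$. Otherwise $\limsup[d_n]^{1/n}<s$.*

Proof. Let $\Pi$ be the spectral projection onto $F$, and write $d':=\Pi d$ and $d'':=d-d'$. Operator norms are taken on $E$. Choose
$$\theta_\infty<t<s_-<s<s_+<t_+$$
so that there is no spectrum in $\{t\le|\lambda|\le t_+\}$. By (4.4) and the spectral radius formula, there is $C>0$ such that, for all $n$ and $d$,
$$\chi_n\le Ct^n,\qquad[Q_*^nd'']\le Ct^n[d''],\qquad[Q_*^nd']\ge C^{-1}t_+^n[d'].$$
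Fix $m$ so large that
$$C^{-1}t_+^m\ge2s_+^m,\qquad\|I-\Pi\|\,(Ct^m+2C^2mt^{m-1})\le s_-^m/2.$$
Let $W=P_m\cdots P_1$ be a product of $\varepsilon$-kernels. We estimate the two components of $Wd$ by different telescoping sums.

First,
$$W-Q_*^m=\sum_{i=1}^mP_m\cdots P_{i+1}(P_i-Q_*)Q_*^{i-1}.$$
By (4.3), the $i$th term applied to $d''$ has seminorm at most $Ct^{i-1}\|M_\varepsilon^{m-i}\omega_\varepsilon^*\|\,[d'']$. For small $\varepsilon$ we have $\|M_\varepsilon^j\omega_\varepsilon^*\|\le2Ct^j$ for all $j<m$. With $H:=1+K\|I-\Pi\|$, it follows that
$$[(Wd)'']\le\tfrac12s_-^m[d'']+H[d'].\tag{4.5}$$

Second, for every $\varepsilon$-kernel $P$ and every $j$,
$$\Pi(P-Q_*)=(Q_*|_F)^{-j}\,\Pi\,Q_*^j(P-Q_*).$$
Hence, by (4.3),
$$\limsup_{\varepsilon\downarrow0}\ \sup_P\|\Pi(P-Q_*)\|\le C\|\Pi\|\,t_+^{-j}\chi_j.$$
The right-hand side tends to $0$ as $j\to\infty$, so the left-hand side is $0$. Since
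$$\Pi(W-Q_*^m)=\sum_{i=1}^mQ_*^{m-i}\,\Pi(P_i-Q_*)P_{i-1}\cdots P_1,$$
there are numbers $\eta(\varepsilon)\to0$, independent of $W$, such that
$$[(Wd)']\ge2s_+^m[d']-\eta(\varepsilon)([d']+[d'']).\tag{4.6}$$

Put $\Lambda:=2Hs_-^{-m}$ and $\mathcal C:=\{d:[d'']<\Lambda[d']\}$. Fix $\varepsilon>0$ so small that (4.5) holds and $\eta(\varepsilon)(1+\Lambda)\le s_+^m$. Then (4.5) and (4.6) give the following.

- If $d\in\mathcal C$, then $[(Wd)']\ge s_+^m[d']>0$ and $[(Wd)'']\le s_-^m\Lambda[d']$. In particular, $Wd\in\mathcal C$.
- If $d\notin\mathcal C$, then $[(Wd)'']\le s_-^m[d'']$ and $[d]\le(1+\Lambda^{-1})[d'']$.

Take $\delta:=\varepsilon/(2K^2)$. By (3.3) and Lemma 3.1(b), $d_{(k+1)m}=W_kd_{km}$, where $W_k$ is a product of $m$ $\varepsilon$-kernels. If the sequence $d_{km}$ enters $\mathcal C$, it stays there and $[d_{km}]\ge\text{const}\cdot s_+^{km}$ from then on, with a positive constant. If it never does, then $[d_{km}]=O(s_-^{km})$. Since $[d_{n'}]\le K[d_n]$ for $n'\ge n$, these bounds extend to all large indices. ■

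Proof of Theorem 2.7(b). Suppose that $\ell:=\limsup[e_n]^{1/n}>\theta_\infty$. For any $s$ as in Lemma 4.1, apply the lemma to $u=e_{n_0}$ and $w=0$, with $n_0$ so large that $[e_{n_0}]\le\delta$. It shows that either $\ell<s$ or $\liminf[e_n]^{1/n}>s$. Both alternatives are impossible for $s=\ell$, so $\ell$ is the modulus of an eigenvalue. By part (a), the lemma applies to all $s<\ell$ close to $\ell$. Hence $\liminf[e_n]^{1/n}\ge\ell$. ■

Proof of Theorem 2.7(c). Choose $s\in(\theta_\infty,\theta_0)$ so that no spectral value has modulus in $[s,\theta_0)$. Then $F\ne\{0\}$. The set
$$U:=\{u:[u]<\delta,\ L^{km}u\in\mathcal C\text{ for some }k\geq0\}$$
is open. For $u\in U$, Lemma 4.1 and part (b) give $\lim[L^nu]^{1/n}=\theta_0$.

Suppose that $u$ and $u+g$, with $g\in F\setminus\{0\}$, both lie in $\{[\cdot]<\delta\}\setminus U$. Then both orbits, and hence their difference $d_n$, have upper rate less than $s$. But $d_0=g\in\mathcal C$, which contradicts Lemma 4.1. As $g$ can be arbitrarily small, $U$ is dense in the ball. ■

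**5. Proofs of Proposition 2.9 and the corollaries**

Proof of Proposition 2.9. Let $h(x,a)$ be the largest $t$ such that $Q(\cdot\mid x,a)\ge t\nu$. It is Borel, being the infimum of $Q(B\mid x,a)/\nu(B)$ over the sets $B$ of a countable generating algebra with $\nu(B)>0$. We have $h(x,f(x))\ge h_f(x)$, and every point of $\mathbb K$ lies on the graph of a stationary policy. Therefore $Qv\le h\,\nu(v)+\alpha v$ on $\mathbb K$. It follows that $M^nv\le\beta+\alpha^nv\le Kv$, and that
$$M(v1_B)\le\nu(v1_B)+\alpha v\quad\text{for all Borel sets }B.\tag{5.1}$$

Each mixed kernel splits as $P=h_P\otimes\nu+R$, with $R\ge0$ and $Rv\le\alpha v$, where $h_P$ is the corresponding mixture of $h(\cdot,f)$ and $h(\cdot,g)$. The minimum of these two functions equals $h(\cdot,f')$ for some $f'\in\Delta_0$. Hence $\nu(h_P)\ge\gamma$, and so $\nu P\ge\gamma\nu$.

Let $W=P_1\cdots P_m$ be a product of mixed kernels $P_i=h_i\otimes\nu+R_i$. Then
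$$W\ge\sum_{i=1}^m(R_1\cdots R_{i-1}h_i)\otimes(\nu P_{i+1}\cdots P_m),$$
and
$$\sum_{i=1}^mR_1\cdots R_{i-1}h_i=1-R_1\cdots R_m1\ge1-\alpha^mv.$$
Thus $W\ge q\otimes\nu$, where $q:=\delta(1-\alpha^mv)^+$ and $\delta:=\gamma^m$. Note that $0\le\delta-q\le\delta\alpha^mv$.

Put $\eta:=\delta/(2\beta)$ and $V:=1+\eta v$, so that $1\le\nu(V)\le3/2$. If $|d|\le V$, then
$$\begin{aligned}|Wd-\delta\nu(d)|&\le(W-q\otimes\nu)V+(\delta-q)\nu(V)\\&=WV-\delta\nu(V)+2(\delta-q)\nu(V)\\&\le1-\delta/2+(1+6\beta)\alpha^m\eta v\le(1-\delta/2)V.\end{aligned}$$
Lemma 3.1(a) for $T$ uses only Assumption 2.1. It shows that $T^m$ is a contraction with modulus $1-\delta/2$ on $E$, for the equivalent norm defined with $V$ in place of $v$. Its unique fixed point is also fixed by $T$. This gives existence and uniqueness of $(\varrho^*,\phi^*)$.

The stated estimates follow from $\eta v\le V\le(1+\eta)v$, (2.1), (3.1) and (3.3). Finally, (5.1) implies (2.3), so $\theta_\infty\le\alpha$. ■

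Proof of Corollary 2.10. Put $\varepsilon_n:=2K[e_{n-1}]=O(\theta^n)$. By Lemma 3.1(b), $D(x,f_n(x))\le\varepsilon_nv(x)$, which proves (b). By Lemma 3.1(c),
$$0\le D(\cdot,f_n)=Le_{n-1}-Q_{f_n}e_{n-1}\le[e_{n-1}]\,\omega_{\varepsilon_n}.$$
The definition of $D$ and Assumption 2.2(b) give
$$J(f_n,x)-\varrho^*=\limsup_{k\to\infty}\frac1k\sum_{t<k}Q_{f_n}^tD(\cdot,f_n)(x).$$
For $t\ge j$ we have $Q_{f_n}^t\omega_{\varepsilon_n}\le K\|M_{\varepsilon_n}^j\omega_{\varepsilon_n}\|\,v$. So the inequality in (a) holds with
$$\eta_n:=K\inf_j\|M_{\varepsilon_n}^j\omega_{\varepsilon_n}\|.$$
By (3.4), $\limsup\eta_n\le2K^2\inf_j\tau_j$, which is $0$ because $\theta_\infty<1$. ■

Proof of Corollary 2.11. The optimality equation gives $\varrho^*\geq\kappa$ and $V:=\phi^*+\varrho^*-\inf\phi^*\ge\kappa v$. So $V$ is comparable to $v$, and $c\ge\kappa_1V$ for some $\kappa_1\in(0,1)$. Hence, on $\mathbb K$,
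$$QV=V-c+\varrho^*+D\le(1-\kappa_1)V+\varrho^*+D.\tag{5.2}$$
It follows that
$$L(tV)\le t\big((1-\kappa_1)V+\varrho^*\big)\quad(t\ge0),\qquad L(-tV)\ge-t\big((1-\kappa_1)V+\varrho^*\big)\quad(0\le t\le1).$$
Let $0\le v_0\le rv$, $w:=v_0-V$ and $r_1:=\max\{1,r/\kappa\}$. Then $-V\le w\le r_1V$, so
$$|L^nw|\le r_1\big((1-\kappa_1)^nV+\varrho^*/\kappa_1\big).$$
As in Lemma 3.1(b), a minimizer at step $n+1$ therefore satisfies
$$D\le2r_1\big((1-\kappa_1)^nMV+\varrho^*/\kappa_1\big).$$
For $n\ge n_0$, with $n_0$ depending only on $r$ and the model, it lies in
$$A'(x):=\{a\in A(x):D(x,a)\le\kappa_1V(x)/2+2r_1\varrho^*/\kappa_1\}.$$

By (5.2), the model restricted to the sets $A'(x)$ satisfies a drift inequality for $V$. It therefore satisfies Assumptions 2.1 and 2.2, with some constant $K'$. Since $A_\varepsilon(x)\subset A'(x)$ for small $\varepsilon$, it has the same $\theta_0$ and $\theta_\infty$ as the original model.

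If $[u]$ is small, the iterates of $u$ in the two models coincide. Indeed, the restricted iterates have seminorm at most $K'[u]$, so at each step the unrestricted minimizers lie in $A_{2K_0K'[u]}(x)\subset A'(x)$. The two models thus have the same $\theta^*$, which proves (a). For (b), use $[L^nw]\le K_0^n[w]$ up to step $n_0$, and apply Theorem 2.5 to the restricted model afterwards. ■

**6. Examples**

EXAMPLE 6.1. Consider the queue of [6, Section 5],
$$x_{t+1}=(x_t+a_t\eta_t-\xi_t)^+,\qquad A(x)=A=[\underline a,\overline a],\quad0<\underline a<\overline a,$$
where $\{\eta_t\}$ and $\{\xi_t\}$ are independent i.i.d. exponential sequences. Put $G(a):=Ee^{q(a\eta-\xi)}$, and suppose that $q>0$ satisfies $\alpha:=G(\overline a)<1$. Let $v(x):=\overline ce^{qx}$ with $\overline c\ge1$. Suppose that $c$ is l.s.c. in $a$ and that $0\le c\le v':=\overline ce^{q'x}$ for some $q'\in(0,q)$.

Assumptions 2.1 and 2.8, with $\nu$ the unit mass at $0$ and this $\alpha$, are verified in [6, Section 5]. Assumption 2.2(a) follows from Scheffé's theorem. We claim that $\theta_\infty=\alpha$, so that
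$$\theta^*=\max\{\theta_0,\ Ee^{q(\overline a\eta-\xi)}\}.$$
Proposition 2.9 gives $\theta_\infty\le\alpha$. By Jensen's inequality it also applies with the weight $v'$, so $\phi^*$ and $D$ are $O(v')$. Hence $A_\varepsilon(x)=A$ for all $x$ beyond some $x_\varepsilon\geq0$. Let $S_n$ be the random walk with steps $\overline a\eta_t-\xi_t$, and let $B_k:=[k,\infty)$. Then
$$\frac{M_\varepsilon^n(v1_{B_k})(x)}{v(x)}\ge E\Big[e^{qS_n};\ x+\min_{t\le n}S_t\ge\max\{k,x_\varepsilon\}\Big]\to\alpha^n\quad\text{as }x\to\infty.$$
So $\tau_n\ge\alpha^n$, and the claim follows.

Now take $c(x,a)=x$, with $\overline c$ large. Starting from $v_0=0$, induction gives $v_n(x)-v_n(y)\ge x-y$ for $x>y$ and $n\ge1$. Thus $\phi^*$ is strictly increasing, and $A_0(x)=\{\underline a\}$. Run the optimal chain from $x$ and from $0$ with the same noise. The first path dominates the second, and they coincide once the first reaches $0$. This gives
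$$|Q_*^nu(x)-Q_*^nu(0)|\le2\|u\|\,G(\underline a)^nv(x),$$
so $\theta_0\le G(\underline a)<\alpha=\theta^*$. The exact rate is therefore set by the slowest server, which the optimal policy never uses.

EXAMPLE 6.2. The escape rate can be attained from $v_0=0$. Let $X=\{0,1,\ldots\}$, $z=0$, $v\equiv2$ and $0<\alpha<1$. State $0$ is absorbing and has no cost. At $x\ge1$ there are two actions:

- *stop* costs $1$ and leads to $0$;
- *wait* costs $1-\alpha+2^{-x}$, and leads to $x+1$ with probability $\alpha$ and to $0$ otherwise.

Assumptions 2.1, 2.2, 2.6 and 2.8 hold, with $\varrho^*=0$ and $\phi^*=1_{\{x\ge1\}}$. Stopping is the only optimal action, so $\theta_0=0$. However, for $x\ge1$ and $v_0=0$,
$$v_n(x)=\min\Big\{1,\ 1-\alpha^n+\sum_{t<n}\alpha^t2^{-x-t}\Big\}.$$
Hence $\sup_X|\phi_n-\phi^*|=\alpha^n$, and $\theta^*=\theta_\infty=\alpha$.

EXAMPLE 6.3. Let $x_{t+1}=x_t/2+a_t+\xi_t$ on $\mathbb R$, with $A(x)=[-1,1]$ and i.i.d. standard normal noise. Let $c$ be continuous, jointly convex and strictly convex in $a$, with $0\le c\le w:=\overline ce^{|x|}$ and $\overline c\ge1$.

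Choose $R>0$ such that $Mw\le w/2$ for $|x|>R$. Let $\nu$ be uniform on $[-R,R]$, and choose $\gamma>0$ with $Q(\cdot\mid x,a)\ge\gamma\nu$ for $|x|\le R$. Put
$$v:=w+(2/\gamma)\sup_{|x|\le R}Mw(x).$$
Then Assumption 2.8 holds with $h_f=\gamma1_{[-R,R]}$ and $\alpha$ close to $1$. Assumptions 2.1 and 2.2(a) follow from Scheffé's theorem.

We have $Mv(x)/v(x)\to0$ as $|x|\to\infty$. Also, if $B_k\downarrow\emptyset$, then $M(v1_{B_k})\to0$ uniformly on compact sets, by Dini's theorem. Hence $\theta_\infty=0$. The VI functions started from $0$ are convex, so $\phi^*$ is convex and Assumption 2.6 holds with $N=\emptyset$.

It follows that $\theta^*<1$ is the spectral radius of $Q_*$ on $E$. By Theorem 2.7(b), each VI sequence either converges faster than every geometric sequence, or has an exact rate equal to the modulus of an eigenvalue of $Q_*$.

EXAMPLE 6.4. Theorem 2.5(a) fails without Assumption 2.2(a). Let $X=[0,1)$, $v\equiv1$, $A(x)=\{0,1,\frac12,\frac13,\ldots\}$ and $c(x,a)=a$. With $r_k$ the Rademacher functions, put
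$$Q(dy\mid x,0):=dy,\qquad Q(dy\mid x,1/k):=\big(1+\tfrac12r_k(x)r_k(y)\big)\,dy.$$
Assumptions 2.1 and 2.8 hold, with $\varrho^*=0$, $\phi^*=0$ and $A_0(x)=\{0\}$. Clearly $\theta_0=0$, and $\theta_\infty=0$ by (2.3). But for $t\geq0$,
$$L(tr_k)=\min\{0,\ 1/k+tr_k/2\}=\text{const}+\tfrac12(t/2-1/k)^+\,r_k.$$
Therefore $[L^n(tr_k)]\to4^{-n}t$ as $k\to\infty$, and $\theta^*\ge1/4$.
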